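# On robustness of model selection criteria of finite order: A sharp worst-case trade-off between group size and contamination

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Many model selection criteria based on divergence measures are sums of terms, each involving one observation or one small group of observations. We determine how robust such a criterion can be, whatever divergence it is built from. A criterion has order $m$ if each term involves at most $m$ observations. Given $M$ fully specified candidate distributions and a known contamination rate $r$, we require that the criterion, in expectation, prefer the true candidate to every candidate at total variation distance greater than $\kappa r$. For every $m\ge2$, we prove that the smallest $\kappa$ attainable for all such families is, up to absolute constants,
$$1+\frac{x}{\log(2+x)},\qquad x=\frac{\log M}{m}.$$
Thus, in the worst case, groups of any fixed size $m\ge 2$ leave a factor of order $\log M/\log\log M$, and a bounded factor is attainable exactly when $m$ is at least of order $\log M$. The same threshold decides whether a fixed contamination rate can be tolerated when only candidates at distance greater than $1/20$ have to be told apart. The upper bound is an existence result. It also gives a finite-sample guarantee for selection among totally bounded models, provided the true distribution is sufficiently far from the simpler ones.

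**KEYWORDS** Model selection; divergence measure; contamination; U-statistic; breakdown point

## 1. Introduction

A model selection criterion gives each candidate a value, and the candidate with the smallest value is chosen. To protect this choice from outliers, the likelihood is often replaced by a robust divergence, such as BHHJ divergence (Basu et al. 1998), JHHB and gamma divergence (Jones et al. 2001; Fujisawa and Eguchi 2008), or C divergence (Maji et al. 2019). Kurata and Hamada (2020) obtained a BIC-type criterion in this way.

Kurata (2022) compared these families for data arranged in $K$ groups, with a criterion that adds one divergence term for each group. He found that the size of the groups matters. Gamma divergence has bounded sensitivity when every group grows, but loses it in the non-homogeneous setting (Ghosh and Basu 2013), where each group has one observation. This finding concerns particular divergences, infinitesimal contamination, and the two extreme group sizes. It leads to a general question. If the divergence may be chosen freely, how many observations must each term combine for the selection to withstand a given amount of contamination?

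The answer is known at the two ends. For two candidates, a sum of single-observation terms is optimal (Huber 1965). If the whole sample may be used without restriction, minimum distance rules and tournaments of tests have bias proportional to the contamination rate for any number of candidates (Yatracos 1985; Devroye and Lugosi 2001; Chen, Gao, and Ren 2016; Baraud 2021). Recent work on these rules has improved their running time (Kale, Shaeiri, and Talwar 2026). Within the divergence literature, Roy et al. (2026) found the best trade-off between efficiency and breakdown in the generalized alpha-beta family. Losses involving several observations were studied by Casalaina-Martin et al. (2017), for elicitation rather than robustness. To our knowledge, the best worst-case robustness of criteria of a given order $m\ge2$ has not been determined.

We determine it up to absolute constants, for every $m\ge2$ and every number $M$ of candidates (Theorem 1). The upper bound holds on any sample space and adapts to the complexity of the true candidate (Theorem 2). The lower bound holds for every criterion of order $m$, including one designed for the given candidates and contamination rate (Theorem 3). It therefore covers criteria of the form studied by Kurata (2022) whenever the groups have at most $m$ observations, whichever divergence and density estimator are used.

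Two points about the scope should be made at once. First, we require the criterion to work whichever members of the family are entered as candidates. This is natural for AIC, BIC and their divergence-based versions, whose value for one candidate does not depend on its competitors. Our lower bounds concern this requirement, and we do not claim them for the weaker one that only the minimizer over the entire family be accurate. Second, the lower bounds are worst-case statements, proved for families constructed on finite sample spaces.

The proofs draw on ideas from outside statistics. The upper bound uses convex duality to turn the failure of all criteria into a stationary Markov chain on the candidates. We then apply the classical method of entropy increments (Kaimanovich and Vershik 1983; Benjamini et al. 2015). One ingredient of the lower bound imitates the fact that an electrical flow between adjacent vertices can have logarithmic length (Schild, Rao, and Srivastava 2018; see Goranci et al. 2026 for later developments). We hide this structure from polynomials by means of parities, a device suggested by the memory lower bounds for parity learning of Raz (2016) and Garg, Raz, and Tal (2018). The arguments needed here are proved in full.

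Section 2 defines the order of a criterion and relates it to divergence measures. Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A–C.

## 2. Divergence measures and the order of a criterion

### 2.1. Criteria of order $m$

Let $\mathcal F=\{F_1,\dots,F_M\}$ be a family of distributions on a measurable space $\mathcal Y$. Write $d(F,G)=\sup_A|F(A)-G(A)|$ for the total variation distance. Logarithms are natural unless a base is shown.

A *criterion of order $m$* on $\mathcal F$ is a collection of bounded measurable kernels $S_1,\dots,S_M:\mathcal Y^m\to\mathbb R$. Its value for $F_j$ under a data-generating distribution $\Omega$ is
$$\mathcal H_j(\Omega)=\int S_j\,d\Omega^{\otimes m}.\tag{1}$$
From a sample, it can be computed as an average over disjoint groups of size $m$, as a U-statistic, or as the V-statistic $\mathcal H_j(\hat G)$, where $\hat G$ is the empirical distribution. All three converge almost surely to (1) under independent sampling from $\Omega$. A kernel may ignore some arguments and may include an additive penalty.

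### 2.2. Criteria based on divergence measures

For a fully specified candidate $F_j$, the criteria in Kurata (2022) have the form
$$2\sum_{k=1}^K n_k\,H_k(\hat G_k\,;F_j)+B_j .\tag{2}$$
Here $\hat G_k$ is estimated from the $n_k$ observations of group $k$, $H_k$ is the model-dependent part of a divergence, and $B_j$ is a bias term.

Suppose that $\mathcal Y$ is finite, the $H_k$ are real-valued, all observations are drawn independently from $\Omega$, and $n_k\le m$ for all $k$. Then the expectation of (2) has the form (1). This holds for every divergence, decomposable or not.

Some criteria have low order even when computed from one large group. The BHHJ criterion has order one. The JHHB criterion with a positive integer $\varphi$ is a V-statistic of order $\varphi$. With equal bias terms, gamma divergence ranks the candidates as a criterion of order one does. On the other hand, a general C divergence computed from one growing group need not have finite order.

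## 3. Robustness of model selection

### 3.1. Measure of robustness

We use the contamination model
$$\Omega=(1-r)F_i+r\,\Upsilon,\tag{3}$$
where $F_i$ is the true candidate and $\Upsilon$ is an arbitrary distribution.

**Definition 1.** A criterion is *$(r,\delta)$-robust* on $\mathcal F$ if $\mathcal H_i(\Omega)<\mathcal H_j(\Omega)$ for every pair with $d(F_i,F_j)>\delta$ and every $\Omega$ of the form (3).

Equivalently, whichever subfamily containing $F_i$ is offered for selection, every minimizer of the criterion lies within $\delta$ of $F_i$. If the inequality fails for some $(i,j,\Omega)$, the failure is visible in samples. By the law of large numbers and the central limit theorem, the average over $K$ groups then strictly prefers $F_i$ to $F_j$ with limiting probability at most $1/2$.

Let $\kappa(M,m)$ be the infimum of all $\kappa$ with the following property: for every family of at most $M$ distributions and every $r\in(0,1)$, some criterion of order $m$ is $(r,\kappa r)$-robust. The criterion may depend on the family and on $r$.

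Taking $r=1/2$ and two mutually singular distributions shows that $\kappa(M,m)\ge2$ for $M\ge2$. For an elementary upper bound, choose for each pair a set $A_{ij}=A_{ji}$ with
$$|F_i(A_{ij})-F_j(A_{ij})|=d(F_i,F_j),$$
and let $\mathcal A$ be the collection of these Scheffé sets. For even $m$, the criterion $\sum_{i\ne j}\{\Omega(A_{ij})-F_j(A_{ij})\}^m$ gives $\kappa(M,m)\le1+M^{1/m}$. This is adequate when $m$ is of order $\log M$, but it is exponentially far from the truth for fixed $m$.

### 3.2. The optimal factor

Put
$$x=\frac{\log M}{m},\qquad \psi(x)=1+\frac{x}{\log(2+x)} .$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $M\ge2$ and $m\ge2$,*
$$c\,\psi(x)\le\kappa(M,m)\le C\,\psi(x).$$
*The lower bound also holds for $m=1$.*

Hence the number of candidates and the order matter only through the ratio $(\log M)/m$. For fixed $m\ge2$, the factor is of order $\log M/\log\log M$. To reach a prescribed large factor $\kappa$, an order comparable to $\max\{2,\log M/(\kappa\log\kappa)\}$ is necessary and sufficient.

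### 3.3. Criteria that attain the bound

For a distribution $G$, write $p(G)=(G(A))_{A\in\mathcal A}$.

**Theorem 2.** *Let $m\ge2$ and $\rho>0$. Let $\ell_1,\dots,\ell_M$ satisfy $\sum_i e^{-\ell_i}\le1$, and let $T_i\ge16$ be integers with*
$$m\,T_i\log T_i>6\,\ell_i .$$
*Then there are polynomials $\phi_1,\dots,\phi_M$ of degree at most $m$ on $\mathbb R^{\mathcal A}$ such that*
$$\phi_i(u)<\phi_j(u)\quad\text{whenever}\quad\|u-p(F_i)\|_\infty\le\rho\ \text{ and }\ d(F_i,F_j)>8T_i\rho .\tag{4}$$

A monomial in the coordinates of $p(\Omega)$ is the integral of a product of indicators. Therefore $\mathcal H_j(\Omega)=\phi_j(p(\Omega))$ is a criterion of order $m$. The factor $8T_i$ depends only on the code length $\ell_i$ of the true candidate, however many competitors it has.

Because (4) involves only the probabilities of the Scheffé sets, it gives a finite-sample guarantee for selection among models.

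**Corollary 1.** *Let $m\ge2$ and $r\in(0,1)$. Let $\mathcal M_1,\dots,\mathcal M_Q$ be models, listed from the simplest, and suppose that $\mathcal M_l$ has a finite $r$-net $\mathcal N_l\subset\mathcal M_l$ for the distance $d$. Put $M=\sum_l|\mathcal N_l|$. Let $16\le T_1\le\dots\le T_Q$ be integers with $mT_l\log T_l>6\log(Q|\mathcal N_l|)$. Then there is a selection rule, which minimizes a V-statistic of order $m$ over a finite subset of each model, with the following property.*

*Suppose that $G\in\mathcal M_l$ and that $d(G,F)>(24T_l+1)r$ for every $F$ in an earlier model. If $Y_1,\dots,Y_n$ are independent and $Y_k\sim(1-r)G+r\Upsilon_k$, then the rule selects $\mathcal M_l$ with probability at least $1-M^2e^{-2nr^2}$.*

The models may be nested, and the contamination rate is fixed as $n$ grows. A separation of order $r$ is necessary for any rule. Corollary 1 requires no more than this once $m$ is comparable to the logarithm of the size of the nets.

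### 3.4. Families on which every criterion fails

**Theorem 3.** *Let $m\ge1$ and $L\ge10$ be integers.*

*(a) Put $r=18\cdot2^{-L-3}/L$. There is a family of at most $\exp(6mL\log L)$ distributions on which no criterion of order $m$ is $(r,Lr/90)$-robust.*

*(b) There is a family of at most $\exp(6mL^2\log L)$ distributions on which no criterion of order $m$ is $(5/L,1/20)$-robust.*

*In both cases the sample space is finite and all probabilities are positive.*

Part (a) gives the sharp factor, at a small contamination rate that does not depend on $m$. Part (b) concerns candidates that are a fixed distance apart, and so leads to a statement about breakdown. Let $r^*(M,m)$ be the supremum of the rates $r$ for which every family of at most $M$ distributions has an $(r,1/20)$-robust criterion of order $m$.

**Corollary 2.** *There are absolute constants $c,C>0$ such that, for all $M\ge2$ and $m\ge2$,*
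$$\frac{c}{\psi(x)}\le r^*(M,m)\le\frac{C}{\sqrt{\psi(x)}} .$$
*In particular, $r^*(M,m)$ stays bounded away from zero if and only if $(\log M)/m$ stays bounded.*

## 4. Conclusion

We have found the worst-case bias factor of criteria of every order $m\ge2$, up to absolute constants. The contrast that Kurata (2022) observed between small and large groups is thus not confined to gamma divergence. No choice of divergence gives a factor that is uniform over families unless each term combines at least about $\log M$ observations, and that many suffice.

Several questions remain. The criteria of Theorem 2 are obtained by a separation argument and depend on the family and on the contamination level. We give no efficient construction and make no claim about their statistical efficiency. Our upper bound uses a second moment and does not cover $m=1$. Finally, Corollary 2 locates the threshold at fixed separation, but not the exact rate at which $r^*$ tends to zero beyond it.

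## Appendix A. Proofs of Theorem 2 and Corollary 1

### A.1. Proof of Theorem 2

Write $p_i=p(F_i)$. Let $s$ be the largest even integer not exceeding $m$, so that $s-1\ge m/3$. Suppose that no polynomials satisfy (4).

**Step 1: duality.** Call $(i,j,u)$ admissible if $\|u-p_i\|_\infty\le\rho$ and $d(F_i,F_j)>8T_i\rho$. Each admissible triple defines a linear functional $\phi\mapsto\phi_j(u)-\phi_i(u)$ on the finite-dimensional space of $M$-tuples of polynomials of degree at most $m$.

These functionals form a compact set, which is non-empty because (4) fails. If its convex hull did not contain zero, strict separation would give a solution of (4). Hence there is a finitely supported random admissible triple $(I,J,U)$ such that
$$\mathbf E[g(U);\,J=j]=\mathbf E[g(U);\,I=j]\tag{5}$$
for every $j$ and every polynomial $g$ of degree at most $m$.

Taking $g=1$ shows that $I$ and $J$ have a common law $\pi$. Taking $g(u)=(u_A-F_j(A))^s$ gives, for $j$ in the support of $\pi$,
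$$\mathbf E\big[|U_A-F_j(A)|^s\mid J=j\big]\le\rho^s .$$
Put $f_A(j)=F_j(A)/(2\rho)$. Since $|U_A-F_I(A)|\le\rho$, Minkowski's inequality yields
$$\mathbf E\big[|f_A(I)-f_A(j)|^s\mid J=j\big]\le1\qquad(A\in\mathcal A).\tag{6}$$

Let $(X_t)$ be the Markov chain on the support of $\pi$ with transition probabilities $P(j,i)=\Pr(I=i\mid J=j)$. Its stationary law is $\pi$.

**Step 2: a tail bound.** Fix $A$ and any starting state. Let $D_t=|f_A(X_t)-f_A(X_{t-1})|$, and define the recursion of Lindley (1952),
$$V_0=0,\qquad V_t=(V_{t-1}+D_t-1)_+ .$$
If $V_{t-1}\ge1$, then (6) and Minkowski's inequality bound the conditional $L^s$ norm of $V_t$ by $V_{t-1}$. If $V_{t-1}<1$, then $V_t\le D_t$, and this norm is at most $1$. In both cases
$$\mathbf E[V_t^s\mid X_0,\dots,X_{t-1}]\le V_{t-1}^s+1,$$
so $\mathbf EV_t^s\le t$. Also $|f_A(X_t)-f_A(X_0)|\le V_t+t$. Markov's inequality therefore gives
$$\Pr\big(|f_A(X_t)-f_A(X_0)|\ge2T\big)\le T^{1-s}\qquad(0\le t\le T).\tag{7}$$

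**Step 3: each transition is remembered.** Suppose that $P(j,i)>0$, and put $T=T_i$ and $f=f_{A_{ij}}$. Admissibility gives $|f(i)-f(j)|>4T$. Let
$$\mathcal B=\{k:|f(k)-f(j)|\ge2T\},\qquad\alpha=T^{1-s}\le1/16 .$$
Every $k\notin\mathcal B$ satisfies $|f(k)-f(i)|>2T$. By (7), for $1\le t\le T$,
$$P^t(j,\mathcal B)\le\alpha,\qquad P^{t-1}(i,\mathcal B)\ge1-\alpha .$$
The data processing inequality for KL divergence now gives
$$D^{\rm KL}\big(P^{t-1}(i,\cdot)\,;P^t(j,\cdot)\big)\ge(1-\alpha)\log\frac1\alpha-\log2\ge\frac12\log\frac1\alpha\ge\frac m6\log T_i .\tag{8}$$

**Step 4: entropy.** Start the chain from $\pi$, and let $h_t$ be the conditional entropy of $X_t$ given $X_0$. By the Markov property and stationarity,
$$\mathbf E\,D^{\rm KL}\big(P^{t-1}(X_1,\cdot)\,;P^t(X_0,\cdot)\big)=\mathbf E\log\frac{P^{t-1}(X_1,X_t)}{P^t(X_0,X_t)}=h_t-h_{t-1}.$$
Sum over $1\le t\le T^*=\max_iT_i$. Use (8) when $t\le T_{X_1}$, and non-negativity otherwise. Since $h_0=0$,
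$$\frac m6\sum_i\pi_iT_i\log T_i\le h_{T^*}\le\sum_i\pi_i\log\frac1{\pi_i}\le\sum_i\pi_i\ell_i .$$
The last inequality follows from $\sum_ie^{-\ell_i}\le1$. This contradicts the choice of the $T_i$. ∎

### A.2. Proof of Corollary 1

Retain those points of $\mathcal N_l$ whose distance from every element of every earlier model exceeds $24T_lr$. Apply Theorem 2 to all retained points with $\rho=3r$, giving each point of $\mathcal N_l$ the code length $\log(Q|\mathcal N_l|)$ and the integer $T_l$. Select the model to which the minimizer of $\phi_j(p(\hat G))$ belongs.

Let $F_i\in\mathcal N_l$ be within $r$ of $G$. By the separation assumption, $F_i$ is retained. Every retained point of another model is at distance greater than $24T_lr$ from $F_i$. For an earlier model, this holds because $F_i$ is retained. For a later model $l'$, it holds because that point is retained and $T_{l'}\ge T_l$.

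Each $Y_k$ has a law within $2r$ of $F_i$, and $|\mathcal A|\le M^2/2$. Hoeffding's (1963) inequality gives $\|p(\hat G)-p(F_i)\|_\infty\le3r$ with probability at least $1-M^2e^{-2nr^2}$. On this event, (4) shows that $F_i$ is preferred to every retained point of every other model. ∎

## Appendix B. Proof of Theorem 3

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Inequalities and absolute values of vectors are taken coordinatewise.

### B.1. Balanced vectors on a shift register

Let the inputs $z_t$ be independent and uniform on $\mathbb F_2^w$. The *state* and the *step* at time $t$ are
$$\sigma_t=(t\bmod L;\ z_{t-L+1},\dots,z_t),\qquad e_t=(t\bmod L;\ z_{t-L},\dots,z_t).$$
We call $t\bmod L$ the clock, and say that $e_t$ leads from $\sigma_{t-1}$ to $\sigma_t$. A vector-valued map $R$ on steps is *balanced* if there is a map $\mu$ on states such that, for all $t$,
$$\mathbf E[R(e_t)\mid\sigma_t]=\mu(\sigma_t),\qquad\mathbf E[R(e_t)\mid\sigma_{t-1}]=\mu(\sigma_{t-1}).\tag{9}$$

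Let $\mathcal W=\mathbb Z_L\times\{\pm1\}^{L-1}$, and let $\nu$ be the constant vector on $\mathcal W$ with total mass $1/4$.

**Lemma 1.** *Let $(w,\eta)$ be either $(1,\,2^{-L-3})$ or $(L-1,\,1/4)$. There are a balanced map $R$ and a map $\xi$ on states, both with values in $\mathbb R^{\mathcal W}$, such that for every step $e$ from $\sigma$ to $\sigma'$ and every $\lambda\in[1-1/L,1]$:*

1. *$\|R(e)\|\le2$ and $\|\xi(\sigma)\|\le1+2/L$;*
2. *$\lambda R(e)\ge\xi(\sigma)$ and $\|\lambda R(e)-\xi(\sigma)\|\le5/L$;*
3. *$\|\xi(\sigma')-\xi(\sigma)\|\ge1/2$;*
4. *$\nu+\eta\,\xi(\sigma)>0$.*

*Proof.* Write the bits as signs. For a word $v$ of length at most $L-1$, let $U_\tau(v)$ be the uniform probability vector on the points $(\tau\bmod L,y)$ such that $y$ begins with $v$. The points with a given first coordinate form a *block*.

For $t-L<\tau\le t$, put $k=\tau-t+L-1$ and
$$c_{\tau,t}=\begin{cases}z_\tau\,U_\tau(z_{\tau-1},\dots,z_{\tau-k}) & (w=1),\\[2pt] U_\tau(z_\tau^1z_{\tau-1}^1,\dots,z_\tau^kz_{\tau-k}^k) & (w=L-1),\end{cases}$$
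where superscripts denote coordinates of an input. Since $\tau-k=t-L+1$, this is a function of $\sigma_t$. The $L$ vectors $c_{\tau,t}$ have norm one and lie in distinct blocks.

For $t-L<\tau<t$, the word defining $c_{\tau,t-1}$ is the word defining $c_{\tau,t}$ followed by one more letter. That letter involves $z_{t-L}$, so it is uniform given $\sigma_t$. Hence
$$\mathbf E[c_{\tau,t-1}\mid\sigma_t]=c_{\tau,t},\qquad\|c_{\tau,t-1}-c_{\tau,t}\|=1,\tag{10}$$
and the second identity holds for all values of the inputs.

Put $\bar c_t=0$ if $w=1$, and $\bar c_t=U_t(\varnothing)$ if $w=L-1$. In both cases
$$\mathbf E[c_{t-L,t-1}\mid\sigma_t]=\bar c_t=\mathbf E[c_{t,t}\mid\sigma_{t-1}].\tag{11}$$
Define
$$\mu(\sigma_t)=\frac1L\sum_{t-L<\tau\le t}c_{\tau,t},\qquad R(e_t)=\mu(\sigma_{t-1})+\frac{c_{t,t}-\bar c_t}{L}.$$
Equations (10) and (11) give (9). Moreover, for a step $e$ from $\sigma$ to $\sigma'$,
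$$\|\mu(\sigma)\|=1,\qquad\|R(e)-\mu(\sigma)\|\le\frac2L,\qquad\|\mu(\sigma')-\mu(\sigma)\|\ge1-\frac1L .$$

Let $\omega(\sigma_{t-1})$ be $|c_{t,t}|$ if $w=1$, and $\bar c_t$ if $w=L-1$. This is a probability vector that does not depend on $z_t$, and $R(e)\ge\mu(\sigma)-\omega(\sigma)/L$. Set
$$\xi=\mu-\frac{|\mu|+\omega}{L},$$
so that $\|\xi-\mu\|=2/L$. Items 1–3 follow from these bounds, the inequality $\lambda\mu\ge\mu-|\mu|/L$, and $L\ge10$.

It remains to check item 4. If $w=1$, every entry of $\xi$ has absolute value at most $3/L$, while every entry of $\nu$ equals $4\eta/L$. If $w=L-1$, then $\xi(\sigma_{t-1})$ is non-negative outside block $t\bmod L$. On that block it equals $-U_t(\varnothing)/L^2$, while $\nu$ equals $U_t(\varnothing)/(4L)$. ∎

### B.2. Lifting by parities

Balance concerns first moments only. We now extend its effect to polynomials of degree $m$, while multiplying the length of an input by only $O(m\log L)$.

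Put $q=m\lceil5\log_2L\rceil$. Replace the inputs by $q\times w$ matrices $Z_t$ over $\mathbb F_2$, and define *lifted* states $\bar\sigma$ and steps $\bar e$ as before. Each *channel* $a\in\mathbb F_2^q$ turns these into ordinary states $\sigma^a$ and steps $e^a$, by replacing every $Z_t$ with $a^\top Z_t$. Define vectors on $\mathbb F_2^q\times\mathcal W$ by
$$\bar R(\bar e)(a,y)=2^{-q}R(e^a)(y),\qquad\bar\xi(\bar\sigma)(a,y)=2^{-q}\xi(\sigma^a)(y),\qquad\bar\nu(a,y)=2^{-q}\nu(y).$$
Items 1–4 of Lemma 1 hold for the lifted objects, since they hold in each channel.

**Lemma 2.** *Let $R$ be balanced, with $\|R(e)\|\le2$ for all $e$. Attach to each lifted state $\bar\sigma$ a polynomial $\phi_{\bar\sigma}$ of degree at most $m$. Then there are a lifted step $\bar e$ from $\bar\sigma$ to $\bar\sigma'$, a number $\lambda\in[1-1/L,1]$, and a vector $\zeta\ge0$ with $\|\zeta\|\le1/L$, such that*
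$$\phi_{\bar\sigma'}\big(\lambda\bar R(\bar e)+\zeta\big)\le\phi_{\bar\sigma}\big(\lambda\bar R(\bar e)+\zeta\big).$$

*Proof.* Suppose that the reverse strict inequality always holds.

**Step 1: homogenization.** Adjoin a point $0$ to $\mathcal W$, and put $R^+(e)=(1,R(e))$. This map is balanced, with conditional mean $\mu^+=(1,\mu)$, and $1\le\|R^+(e)\|\le3$.

For a vector $u$ on $\mathbb F_2^q\times(\mathcal W\cup\{0\})$, let $u_0=\sum_au(a,0)$, and let $u'$ be its restriction to $\mathbb F_2^q\times\mathcal W$. There is a symmetric $m$-linear form $\Phi_{\bar\sigma}$ such that
$$\Phi_{\bar\sigma}[u]:=\Phi_{\bar\sigma}(u,\dots,u)=u_0^m\,\phi_{\bar\sigma}(u'/u_0).$$
Only differences of these forms matter. We subtract a common form so that their average over the states with clock $0$ is zero.

Let time run over the cycle $\mathbb Z_N$, where $N=(2m+3)L$, and let the inputs $Z_t$, $t\in\mathbb Z_N$, be independent and uniform. Write
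$$\Phi_t=\Phi_{\bar\sigma_t},\qquad\Psi_t=\Phi_t-\Phi_{t-1}.$$
Let $R_t^b$ be the vector $R^+(e_t^b)$ placed in channel $b$, and put $W_t=2^{-q}\sum_bR_t^b$. Our supposition implies
$$\Psi_t[W_t+\zeta]>0\qquad\text{for all }\zeta\ge0\text{ with }\|\zeta\|\le1/L.\tag{12}$$
Indeed, for $u=W_t+\zeta$ we have $u'/u_0=\lambda\bar R(\bar e_t)+\lambda\zeta'$ with $\lambda=1/u_0\in[1-1/L,1]$.

**Step 2: random perturbations.** A *plan* consists of channels $a_1,\dots,a_m$, times $t_1,\dots,t_m$, and a map $\iota$ from $\{1,\dots,m\}$ to itself.

Given the inputs, draw points $y_1,\dots,y_m$ independently, where $y_l$ has law proportional to $|R^+(e^{a_l}_{t_l})|$. Let $v_i$ be the unit vector at $(a_{\iota(i)},y_{\iota(i)})$. The role of $\iota$ is to allow a sampled point to be repeated. Let $\beta_1,\dots,\beta_m$ be independent uniform elements of $\{0,1\}$, independent of everything else, and put
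$$\zeta=\frac1{mL}\sum_{i=1}^m\beta_iv_i .$$
Let $\Gamma$ be the maximum, over the finitely many plans, of
$$\sum_{t\in\mathbb Z_N}\mathbf E\,\Psi_t[W_t+\zeta].\tag{13}$$
By (12), $\Gamma>0$. We shall show that $\Gamma<\Gamma$.

**Step 3: bounds on the coefficients.** Averaging over the $\beta_i$ gives the polarization identity
$$\mathbf E_\beta\Big[\prod_i(2\beta_i-1)\,\Psi_t[W_t+\zeta]\Big]=\frac{m!}{(2mL)^m}\,\Psi_t(v_1,\dots,v_m).$$
By the positivity in (12) and the bound $m^m/m!\le e^m$, every plan satisfies
$$\sum_t\mathbf E|\Psi_t(v_1,\dots,v_m)|\le(2eL)^m\,\Gamma .\tag{14}$$

Fix a plan and a time $t$. The state $\bar\sigma_t$ and the $m$ sampled points depend on the inputs in $m+1$ intervals, each of length at most $L+1$. The windows of the states with clock $0$ partition the cycle into $2m+3$ intervals of length $L$, and each of the former intervals meets at most two of them.

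Hence there is a time $t'\equiv0\pmod L$ such that $\bar\sigma_{t'}$ is independent of $(\bar\sigma_t,v_1,\dots,v_m)$. By the centering in Step 1, $\Phi_{t'}(v_1,\dots,v_m)$ has conditional mean zero given these variables. Also, $\Phi_t-\Phi_{t'}$ is a sum of the forms $\Psi$ along an arc of the cycle. Jensen's inequality and (14) now give, for every plan and every $t$,
$$\mathbf E|\Phi_t(v_1,\dots,v_m)|\le\mathbf E|(\Phi_t-\Phi_{t'})(v_1,\dots,v_m)|\le(2eL)^m\,\Gamma .\tag{15}$$

**Step 4: cancellation.** Take a plan that attains $\Gamma$. Rearranging (13) around the cycle gives
$$\Gamma=\sum_t\mathbf E\big(\Phi_t[W_t+\zeta]-\Phi_t[W_{t+1}+\zeta]\big).\tag{16}$$
For $t^*\in\{t,t+1\}$, multilinearity gives
$$\Phi_t[W_{t^*}+\zeta]=\sum_{k=0}^m\binom mk\,2^{-qk}\sum_{b_1,\dots,b_k}\Phi_t\big(R^{b_1}_{t^*},\dots,R^{b_k}_{t^*},\zeta,\dots,\zeta\big).\tag{17}$$

Let $\mathcal V$ be the span of $a_1,\dots,a_m$. Call $(b_1,\dots,b_k)$ *good* if these vectors are linearly independent modulo $\mathcal V$, and *bad* otherwise. The proportion of bad tuples is at most
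$$\sum_{l=1}^k2^{m+l-1-q}\le2^{2m-q}.$$

Fix a good tuple. Condition on $\bar\sigma_t$, on $a^\top Z_\tau$ for all $a\in\mathcal V$ and all $\tau$, and on the auxiliary randomness used to draw the $y_l$ and the $\beta_i$. This fixes $\Phi_t$ and $\zeta$. The vectors $b_l^\top Z_{t-L}$, $l\le k$, remain independent and uniform, and so do the vectors $b_l^\top Z_{t+1}$.

By (9) and multilinearity, the conditional mean of the term in (17) is obtained by replacing each $R^{b_l}_{t^*}$ with $\mu^+(\sigma_t^{b_l})$ placed in channel $b_l$. The result is the same for $t^*=t$ and $t^*=t+1$. Thus all good tuples cancel in (16).

**Step 5: the bad tuples.** Fix a bad tuple. Each $R^{b_l}_{t^*}$ has norm at most $3$. We may therefore bound the absolute value of its term by sampling a point from the law proportional to $|R^{b_l}_{t^*}|$, at the cost of a factor $3$ for each $l$. Next, expand each of the $m-k$ copies of $\zeta$ in the vectors $v_i$, at the cost of a factor $1/L$ for each copy.

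Every resulting $m$-tuple of unit vectors consists of $k$ newly sampled points and $m-k$ earlier ones, possibly repeated. Jointly with the inputs, it has the law of the tuple of some plan. Hence (15) gives
$$\mathbf E\big|\Phi_t(R^{b_1}_{t^*},\dots,R^{b_k}_{t^*},\zeta,\dots,\zeta)\big|\le3^kL^{-(m-k)}(2eL)^m\,\Gamma .$$
Substituting into (16) and (17),
$$\Gamma\le2N\,2^{2m-q}\,(3+1/L)^m\,(2eL)^m\,\Gamma\le2N\,(32eL)^m\,2^{-q}\,\Gamma .$$
Finally, $2N\le(10L)^m$ and $320eL^2<L^5$, while $2^q\ge L^{5m}$. The factor multiplying $\Gamma$ is therefore less than one, which is a contradiction. ∎

### B.3. Completion of the proof

Take $(w,\eta)$, $R$ and $\xi$ from Lemma 1, and lift them. The sample space is $(\mathbb F_2^q\times\mathcal W)\cup\{*\}$.

For a vector $u$ on $\mathbb F_2^q\times\mathcal W$, let $\Lambda(u)$ be the signed measure of total mass one that equals $\bar\nu+\eta u$ away from $*$. The map $\Lambda$ is affine. The candidates are
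$$F_{\bar\sigma}=\Lambda\big(\bar\xi(\bar\sigma)\big).$$
By items 1 and 4, these are strictly positive distributions with $F_{\bar\sigma}(*)\ge1/3$. By item 3, the two ends of every step satisfy
$$d(F_{\bar\sigma},F_{\bar\sigma'})\ge\eta/4>\eta/5 .$$

Take any criterion of order $m$ on this family. On a finite sample space, (1) is a polynomial in $\Omega$ of degree at most $m$. So $\phi_{\bar\sigma}=\mathcal H_{\bar\sigma}\circ\Lambda$ is a polynomial of degree at most $m$. Lemma 2 gives a step from $\bar\sigma$ to $\bar\sigma'$ and a vector $u=\lambda\bar R(\bar e)+\zeta$ such that $\Omega=\Lambda(u)$ satisfies
$$\mathcal H_{\bar\sigma'}(\Omega)\le\mathcal H_{\bar\sigma}(\Omega).$$

By item 2, $u\ge\bar\xi(\bar\sigma)$ and $\|u-\bar\xi(\bar\sigma)\|\le6/L$. Thus $\Omega\ge F_{\bar\sigma}$ away from $*$, and
$$\Omega(*)\ge F_{\bar\sigma}(*)-\frac{6\eta}L\ge\Big(1-\frac{18\eta}L\Big)F_{\bar\sigma}(*).$$
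Since $\Omega$ has total mass one, it is of the form (3), with true candidate $F_{\bar\sigma}$ and any rate $r\ge18\eta/L$. The criterion is therefore not $(r,\eta/5)$-robust for any such rate.

There are $L\,2^{qwL}\le\exp(6mwL\log L)$ lifted states. The choice $(w,\eta)=(1,2^{-L-3})$ proves (a), and the choice $(w,\eta)=(L-1,1/4)$ proves (b). ∎

## Appendix C. Proofs of Theorem 1 and Corollary 2

Let $T$ be the smallest integer such that $T\ge16$ and $T\log T>6x$. Then $T\le C\psi(x)$ for an absolute constant $C$. Apply Theorem 2 with $\ell_i=\log M$ and $\rho=r$. Every $\Omega$ in (3) satisfies $\|p(\Omega)-p(F_i)\|_\infty\le r$, so the resulting criterion is $(r,8Tr)$-robust. This gives $\kappa(M,m)\le8T$ and $r^*(M,m)\ge1/(160T)$.

For the remaining bounds we may assume that $x$ exceeds a large absolute constant. Otherwise they follow from $\kappa(M,m)\ge2$ and $r^*(M,m)\le1$.

Let $L$ be the largest integer with $6L\log L\le x$. Then $L\ge10$ and $L+1>x/\{6\log(2+x)\}$. Theorem 3(a) gives $\kappa(M,m)\ge L/90\ge c\,\psi(x)$.

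Similarly, let $L$ be the largest integer with $6L^2\log L\le x$. Then $L\ge10$ and $(L+1)^2>x/\{6\log(2+x)\}$. Robustness at one rate implies robustness at every smaller rate, so Theorem 3(b) gives $r^*(M,m)\le5/L\le C/\sqrt{\psi(x)}$. ∎
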